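# A short proof of the optimal adjustment set theorem for causal linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A total causal effect can usually be estimated with several valid adjustment sets. Henckel, Perković and Maathuis proved that, in causal linear models, the non-forbidden parents of the causal nodes give the smallest asymptotic variance. We give a short proof of their theorem in full generality. It covers joint interventions, multiple outcomes, non-Gaussian errors with only second moments, and maximally oriented partially directed acyclic graphs (maximal PDAGs), and it includes minimality under faithfulness. The main observation is that a valid set stays valid when the model parameters change. Changing the error variances yields the asymptotic variance formula. Changing the edge coefficients reduces optimality to the Pythagorean theorem. Two elementary graphical lemmas complete the argument.

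## 1 Introduction

A total causal effect can often be estimated by regressing the outcome on the treatment and a suitable set of covariates. The suitable sets, called valid adjustment sets, are determined by the causal graph (Shpitser et al., 2010; Perković et al., 2017, 2018). All of them give consistent estimators, but these differ in precision.

Extending pairwise comparisons by Kuroki and Miyakawa (2003) and Kuroki and Cai (2004), Henckel, Perković and Maathuis (2022), henceforth HPM, identified a set $\mathbf O$ that is at least as precise as every other valid set. This is Theorem 3.13 of their arXiv version, whose numbering we use, and Theorem 3 of the journal version.

Their proof has three parts and uses eighteen lemmas from Sections B, C and E of their supplement. Seven lemmas trace errors along paths to show that two regression residuals are independent, which gives the variance formula for non-Gaussian errors. Eight more establish a d-separation criterion for comparing two sets and show that $\mathbf O$ is valid and satisfies it. The last three pass from directed acyclic graphs (DAGs) to maximal PDAGs.

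Later work has clarified and extended the result. Witte et al. (2020) describe $\mathbf O$ as the non-treatment parents of the outcomes in a forbidden projection, and quote its optimality from HPM. Evans (n.d.) gives an expository account for one treatment in a DAG. Rotnitzky and Smucler (2020) prove a non-parametric analogue and refer to HPM for maximal PDAGs. Runge (2021) proves optimality for an information criterion and one treatment, which gives the variance statement for Gaussian errors. Kim et al. (2026) characterize non-parametric optimality with hidden variables. We know of no earlier proof of the full linear theorem that avoids the three parts above.

Our proof replaces each part by one short argument. First, the adjusted regression coefficient equals the total effect, so its derivative in each error variance is zero. That derivative is proportional to the product of the error's coefficients in the two residuals. Hence the residuals share no error and are independent (Proposition 3.1).

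Second, a suitable choice of edge coefficients turns an outcome into a noisy copy of any given node in $\mathbf O$. Any valid set must then give the treatments coefficient zero in the regression of that node. Optimality follows by orthogonal projection, without a criterion for comparing pairs of sets (Theorem 3.3).

Third, in a maximal PDAG that admits adjustment, no undirected edge leaves the set of descendants of the possibly causal nodes. It follows that $\mathbf O$ is the same in all represented DAGs.

Several ingredients have earlier sources. The independence of the residuals is Lemma B.3 of HPM, and only its proof is new. Centering at the sample error variances to avoid higher moments is a device from factor analysis (Anderson and Amemiya, 1988). Setting coefficients off a path to zero is familiar from completeness proofs (e.g., Perković et al., 2018), and the projection step is the classical Gauss–Markov argument. Further attributions accompany the proofs, which are given in the Supplement.

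## 2 Preliminaries

Throughout, $\mathcal G$ is a maximal PDAG with node set $\mathbf V$, and $[\mathcal G]$ is the non-empty class of DAGs that it represents. This includes the cases where $\mathcal G$ is a DAG or a completed PDAG (CPDAG). We fix disjoint non-empty node sets $\mathbf X=\{X_1,\dots,X_{k_x}\}$ and $\mathbf Y=\{Y_1,\dots,Y_{k_y}\}$. Graphical terminology is collected in Section A.

**Causal linear models.** A causal linear model compatible with a DAG $\mathcal D$ consists of structural equations
$$V=\sum_{U\in\operatorname{pa}(V,\mathcal D)}\alpha_{vu}U+\epsilon_v,\qquad V\in\mathbf V .$$
The coefficients are arbitrary real numbers, possibly zero. The errors are independent and centered, with finite variances. As in HPM, the model is non-degenerate, so these variances are positive and the variables in $\mathbf V$ are linearly independent. A model is compatible with $\mathcal G$ if it is compatible with some $\mathcal D\in[\mathcal G]$. It is *faithful* if each of its conditional independences is a d-separation in the graph.

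**Total effects.** The total effect matrix is defined by $E[\mathbf Y\mid do(\mathbf x)]=\tau_{\mathbf{yx}}\mathbf x$. Its $(j,i)$ entry sums the products of edge coefficients over all proper causal paths from $\mathbf X$ to $Y_j$ that start at $X_i$. In particular, it does not depend on the errors.

**Valid adjustment sets.** A set $\mathbf Z$ disjoint from $\mathbf X\cup\mathbf Y$ is *valid* in a DAG if
$$f(\mathbf y\mid do(\mathbf x))=\int f(\mathbf y\mid\mathbf x,\mathbf z)f(\mathbf z)\,d\mathbf z \tag{1}$$
for every density $f$ that factorizes according to the DAG, with the left side given by the truncated factorization. It is valid in $\mathcal G$ if it is valid in every $\mathcal D\in[\mathcal G]$. Theorem A.1 states the equivalent graphical definition used by HPM.

**Notation for regressions.** We write $\langle U,U'\rangle=E[UU']$ and $\|U\|^2=E[U^2]$. The residual variance in the population regression of $U$ on $\mathbf S$ is $\sigma_{uu.\mathbf s}$. The coefficient matrix of $\mathbf X$ in the population regression of $\mathbf Y$ on $\mathbf X\cup\mathbf Z$ is $\beta_{\mathbf{yx}.\mathbf z}$. Its least squares estimator from $n$ independent observations is $\hat\tau^{\mathbf z}_{\mathbf{yx}}$.

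Fix $i$ and $j$. Stack $\mathbf X$ and $\mathbf Z$ into a vector $\mathbf W$ with covariance matrix $\Sigma_{\mathbf{ww}}$, and let $\Pi_{\mathbf z}$ be the orthogonal projection onto $\operatorname{span}(\mathbf X\cup\mathbf Z)$. With $e_i$ the $i$th unit vector, put
$$H_{\mathbf z}=e_i^\top\Sigma_{\mathbf{ww}}^{-1}\mathbf W,\qquad R_{\mathbf z}=Y_j-\Pi_{\mathbf z}Y_j .$$
Thus $H_{\mathbf z}$ is the residual of $X_i$ on the other regressors, divided by its variance $\sigma_{x_ix_i.\mathbf x_{-i}\mathbf z}$. By the normal equations, every square integrable $U$ satisfies
$$\langle H_{\mathbf z},U\rangle=\text{the coefficient of }X_i\text{ in }\Pi_{\mathbf z}U. \tag{2}$$

## 3 Main results

### 3.1 The asymptotic variance under valid adjustment

We begin with the limit law of the estimator, which is Proposition 3.1 of HPM.

**Proposition 3.1.** *Let $\mathbf Z$ be valid in a DAG $\mathcal D$. In every causal linear model compatible with $\mathcal D$,*
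$$\beta_{\mathbf{yx}.\mathbf z}=\tau_{\mathbf{yx}}. \tag{3}$$
*Moreover, $\sqrt n\,(\hat\tau^{\mathbf z}_{\mathbf{yx}}-\tau_{\mathbf{yx}})_{j,i}$ converges in distribution to a centered normal law with variance*
$$a.var(\hat\tau^{\mathbf z}_{\mathbf{yx}})_{j,i}=\|H_{\mathbf z}\|^2\|R_{\mathbf z}\|^2=\frac{\sigma_{y_jy_j.\mathbf{xz}}}{\sigma_{x_ix_i.\mathbf x_{-i}\mathbf z}}. \tag{4}$$

With non-Gaussian errors, the conditional mean of $Y_j$ given $\mathbf X$ and $\mathbf Z$ need not be linear, and the conditional variance need not be constant. Formula (4) holds nonetheless, because (3) holds for all error variances.

### 3.2 The optimal adjustment set

**Definition 3.2** (HPM). The *causal nodes* $\operatorname{cn}(\mathcal G)$ are the nodes outside $\mathbf X$ on proper causal paths from $\mathbf X$ to $\mathbf Y$. The set $\operatorname{posscn}(\mathcal G)$ is defined in the same way from possibly causal paths. Suppressing $\mathbf X$ and $\mathbf Y$ in the notation, let
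$$\operatorname{forb}(\mathcal G)=\mathbf X\cup\operatorname{possde}(\operatorname{posscn}(\mathcal G),\mathcal G),\qquad \mathbf O(\mathcal G)=\operatorname{pa}(\operatorname{cn}(\mathcal G),\mathcal G)\setminus\operatorname{forb}(\mathcal G).$$

**Theorem 3.3** (HPM). *Suppose that $\mathbf Y\subseteq\operatorname{possde}(\mathbf X,\mathcal G)$ in the maximal PDAG $\mathcal G$, and write $\mathbf O=\mathbf O(\mathcal G)$.*

*(i) Some set is valid in $\mathcal G$ if and only if $\mathbf O$ is.*

*(ii) For every valid $\mathbf Z$ and every causal linear model compatible with $\mathcal G$, entrywise,*
$$a.var(\hat\tau^{\mathbf o}_{\mathbf{yx}})\le a.var(\hat\tau^{\mathbf z}_{\mathbf{yx}}).$$

*(iii) If the two matrices in (ii) are equal and the model is faithful, then $\mathbf O\subseteq\mathbf Z$.*

We obtain (ii) and (iii) together from the identity
$$a.var(\hat\tau^{\mathbf z}_{\mathbf{yx}})_{j,i}=\big(\|H_{\mathbf o}\|^2+\|H_{\mathbf z}-H_{\mathbf o}\|^2\big)\big(\|R_{\mathbf o}\|^2+\|R_{\mathbf z}-R_{\mathbf o}\|^2\big). \tag{5}$$

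**Example 3.4.** Take the DAG formed by $A\to X\to M\to Y$ and $A\to B\to M$, with all coefficients and error variances equal to one. Here $\mathbf O=\{B\}$, and $\mathbf Z=\{A\}$ is also valid. We have
$$H_{\mathbf o}=\tfrac13(\epsilon_a-\epsilon_b+2\epsilon_x),\quad R_{\mathbf o}=\epsilon_m+\epsilon_y,\qquad H_{\mathbf z}=\epsilon_x,\quad R_{\mathbf z}=\epsilon_b+\epsilon_m+\epsilon_y .$$
For each set, $H$ and $R$ share no error. The asymptotic variance is $\frac23\cdot2=\frac43$ for $\mathbf O$. For $\mathbf Z$, identity (5) gives $(\frac23+\frac13)(2+1)=3$.

## 4 Discussion

Apart from textbook probability and linear algebra, the proof cites only the adjustment criterion (Theorem A.1). HPM also take this criterion as given, and it concerns neither variances nor $\mathbf O$. Blocking arguments enter only in deciding validity and in applying faithfulness to one directed path. Everything needed about a competing set $\mathbf Z$ comes from identity (3) and the fact that $\mathbf Z$ contains no forbidden node.

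The argument also shows where it matters that all variables are observed. The set $\mathbf X\cup\mathbf O$ must contain every parent of a causal node that is not itself causal. If such a parent is hidden, this set is unavailable, and an optimal observed set need not exist (HPM; Runge, 2021; Kim et al., 2026).

## References

Anderson, T. W. and Amemiya, Y. (1988). The asymptotic normal distribution of estimators in factor analysis under general conditions. *Ann. Statist.* 16, 759–771.

Evans, R. J. (n.d.). Efficient adjustment; Forbidden projection. APTS lecture notes, Chapters 14–15. www.stats.ox.ac.uk/~evans/APTS.

Guo, F. R. and Perković, E. (2022). Efficient least squares for estimating total effects under linearity and causal sufficiency. *J. Mach. Learn. Res.* 23. arXiv:2008.03481.

Henckel, L., Perković, E. and Maathuis, M. H. (2022). Graphical criteria for efficient total effect estimation via adjustment in causal linear models. *J. R. Stat. Soc. B* 84, 579–599. arXiv:1907.02435.

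Kim, J., Youn, Y. D., Yoo, S., Cho, S. and Lee, S. (2026). Uniformly optimal nonparametric adjustment: a complete graphical characterization. arXiv:2612.33308.

Kuroki, M. and Cai, Z. (2004). Selection of identifiability criteria for total effects by using path diagrams. *Proc. UAI*.

Kuroki, M. and Miyakawa, M. (2003). Covariate selection for estimating the causal effect of control plans by using causal diagrams. *J. R. Stat. Soc. B* 65, 209–222.

Meek, C. (1995). Causal inference and causal explanation with background knowledge. *Proc. UAI*.

Perković, E., Kalisch, M. and Maathuis, M. H. (2017). Interpreting and using CPDAGs with background knowledge. *Proc. UAI*. arXiv:1707.02171.

Perković, E., Textor, J., Kalisch, M. and Maathuis, M. H. (2018). Complete graphical characterization and construction of adjustment sets in Markov equivalence classes of ancestral graphs. *J. Mach. Learn. Res.* 18. arXiv:1606.06903.

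Rotnitzky, A. and Smucler, E. (2020). Efficient adjustment sets for population average causal treatment effect estimation in graphical models. *J. Mach. Learn. Res.* 21. arXiv:1912.00306.

Runge, J. (2021). Necessary and sufficient graphical conditions for optimal adjustment sets in causal graphical models with hidden variables. *Proc. NeurIPS*. arXiv:2102.10324.

Shpitser, I., VanderWeele, T. and Robins, J. M. (2010). On the validity of covariate adjustment for estimating causal effects. *Proc. UAI*. arXiv:1203.3515.

Witte, J., Henckel, L., Maathuis, M. H. and Didelez, V. (2020). On efficient adjustment in causal graphs. *J. Mach. Learn. Res.* 21. arXiv:2002.06825.

# Supplement

## A Graphical preliminaries and existing results

**Paths.** A path $p=(V_1,\dots,V_m)$ consists of distinct, consecutively adjacent nodes, and $p(V_k,V_l)$ denotes a subpath. The path is *causal* if $V_k\to V_{k+1}$ for all $k$. It is *possibly causal* if the graph has no edge $V_k\leftarrow V_l$ with $k<l$, and *non-causal* otherwise. A *chord* is an edge between non-consecutive nodes of the path. A path from $\mathbf X$ is *proper* if it does not return to $\mathbf X$.

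We write $\operatorname{pa}$ for parents. We write $\operatorname{de}$ and $\operatorname{possde}$ for the nodes reachable by causal and possibly causal paths, including the starting nodes.

**Blocking.** An interior node is a *collider* if both its edges on the path point into it. It is a *non-collider* if one of them points out of it, or if both are undirected and its two neighbors on the path are non-adjacent. A path has *definite status* if each interior node is of one of these types, as always holds in a DAG. Such a path is *blocked* by $\mathbf Z$ if it has a non-collider in $\mathbf Z$ or a collider with no descendant in $\mathbf Z$. Two sets are *d-separated* by $\mathbf Z$ if all definite status paths between them are blocked.

**Maximal PDAGs.** A maximal PDAG has no directed cycle and is closed under the orientation rules of Meek (1995). Every $\mathcal D\in[\mathcal G]$ has the adjacencies of $\mathcal G$ and contains its directed edges. Hence causal paths of $\mathcal G$ are causal in $\mathcal D$, and causal paths of $\mathcal D$ are possibly causal in $\mathcal G$. We use two consequences of the rules.

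- **(M1)** If $U\to V-W$, then $U\to W$ or $U-W$. Indeed, Meek's first rule forces $U$ and $W$ to be adjacent, and his second rule excludes $W\to U$.
- **(M2)** A chordless possibly causal path whose first edge is directed is causal. Otherwise (M1) would produce a chord at its first undirected edge.

**Theorem A.1** (Perković et al., 2017, Theorem 4.4). *A set $\mathbf Z$ disjoint from $\mathbf X\cup\mathbf Y$ is valid in $\mathcal G$ if and only if*

1. *$\mathcal G$ is amenable, meaning that each proper possibly causal path from $\mathbf X$ to $\mathbf Y$ begins with a directed edge;*
2. *$\mathbf Z\cap\operatorname{forb}(\mathcal G)=\emptyset$;*
3. *$\mathbf Z$ blocks each proper non-causal definite status path from $\mathbf X$ to $\mathbf Y$.*

DAGs are always amenable. For other maximal PDAGs we use only the necessity of condition 1.

## B Proof of Proposition 3.1

For Gaussian errors, $E[\mathbf Y\mid\mathbf x,\mathbf z]$ is linear. Since $E[\mathbf Z]=0$, taking means in (1) gives $E[\mathbf Y\mid do(\mathbf x)]=\beta_{\mathbf{yx}.\mathbf z}\mathbf x$, which is (3). Both sides of (3) depend only on the edge coefficients and error variances. Hence (3) holds for all error distributions.

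**Independence of the residuals.** Fix the edge coefficients and write $\tau=(\tau_{\mathbf{yx}})_{j,i}$. Solving the structural equations gives $\mathbf W=T\boldsymbol\epsilon$ and $Y_j=t^\top\boldsymbol\epsilon$, where $T$ has full row rank. On positive definite matrices $S$, define the smooth function
$$\varphi(S)=e_i^\top(TST^\top)^{-1}TSt .$$
This is the regression coefficient of $X_i$ when $\boldsymbol\epsilon$ has second moment matrix $S$. By (3),
$$\varphi(S)=\tau\quad\text{for every positive definite diagonal }S. \tag{6}$$

Let $\Omega$ be the true, diagonal, covariance matrix of $\boldsymbol\epsilon$. Then $H_{\mathbf z}=h^\top\boldsymbol\epsilon$ and $R_{\mathbf z}=r^\top\boldsymbol\epsilon$, where
$$h^\top=e_i^\top(T\Omega T^\top)^{-1}T,\qquad r=t-T^\top(T\Omega T^\top)^{-1}T\Omega t .$$
By the product rule, the derivative of $\varphi$ at $\Omega$ in a symmetric direction $\Delta$ is
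$$d\varphi_\Omega(\Delta)=e_i^\top(T\Omega T^\top)^{-1}\big\{T\Delta t-T\Delta T^\top(T\Omega T^\top)^{-1}T\Omega t\big\}=h^\top\Delta r .$$
By (6), this vanishes for every diagonal $\Delta$. Therefore
$$h_vr_v=0\quad\text{for every }V\in\mathbf V. \tag{7}$$
So $H_{\mathbf z}$ and $R_{\mathbf z}$ involve disjoint sets of errors and are independent.

**The limit law.** Let $S_n=n^{-1}\sum_{k=1}^n\boldsymbol\epsilon^{(k)}\boldsymbol\epsilon^{(k)\top}$ be the sample second moment matrix of the errors. Almost surely $S_n\to\Omega$, so eventually $S_n$ is positive definite and $(\hat\tau^{\mathbf z}_{\mathbf{yx}})_{j,i}=\varphi(S_n)$.

Let $\Delta_n$ be the off-diagonal part of $S_n$. For $u\ne v$, the product $\epsilon_u\epsilon_v$ is centered and has finite variance, by independence. Hence $\Delta_n=O_p(n^{-1/2})$. Using in turn (6), the mean value theorem with continuity of $d\varphi$, and (7), we get
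$$\begin{aligned}
\varphi(S_n)-\tau&=\varphi(S_n)-\varphi(S_n-\Delta_n)\\
&=h^\top\Delta_nr+o_p(n^{-1/2})\\
&=h^\top S_nr+o_p(n^{-1/2}).
\end{aligned}$$
Here $h^\top S_nr$ is the sample mean of $H_{\mathbf z}R_{\mathbf z}$. By independence, this product has mean zero and variance $\|H_{\mathbf z}\|^2\|R_{\mathbf z}\|^2$. The central limit theorem gives (4). ∎

Fitting an intercept changes $S_n$ by $O_p(n^{-1})$ and does not affect the limit.

## C Proof of Theorem 3.3

If no valid set exists, there is nothing to prove. We therefore assume that $\mathbf Z$ is valid.

### C.1 Theorem 3.3 for DAGs

Let $\mathcal G=\mathcal D$ be a DAG. Write $\mathbf C=\operatorname{cn}(\mathcal D)$ and $\mathbf F=\operatorname{de}(\mathbf C,\mathcal D)$, so that $\operatorname{forb}(\mathcal D)=\mathbf X\cup\mathbf F$. The graphical facts that we need are in Lemma C.1 below, which includes statement (i).

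By that lemma and Theorem A.1, the sets $\mathbf X$, $\mathbf O$ and $\mathbf Z$ are disjoint from $\mathbf F$. Their variables therefore depend neither on the errors of the nodes in $\mathbf C$ nor on the coefficients of edges into $\mathbf C$.

**Proof of (ii).** We treat the two factors of (4) in turn.

*The treatment factor.* Let $N\in\mathbf O$. Choose a causal path $q$ from $N$ to some $Y\in\mathbf Y$ whose other nodes lie in $\mathbf C$. Form an auxiliary model by giving coefficient one to the edges of $q$ and coefficient zero to all other edges into $\mathbf C$. Keep the remaining coefficients and all errors. The variables $\mathbf X$, $\mathbf Z$ and $N$ are unchanged, and hence so is $H_{\mathbf z}$.

In the auxiliary model $Y=N+\xi$, where $\xi$ is a sum of errors of nodes in $\mathbf C$. The total effect of $\mathbf X$ on $Y$ is zero, since each proper causal path from $\mathbf X$ to $Y$ begins with an edge whose coefficient is now zero. Applying (2) and (3) in this model gives
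$$0=\langle H_{\mathbf z},N+\xi\rangle=\langle H_{\mathbf z},N\rangle .$$

By (2), we also have $\langle H_{\mathbf o},N\rangle=0$, and $\langle H_{\mathbf z},X_k\rangle=\langle H_{\mathbf o},X_k\rangle$ for all $k$. Thus $H_{\mathbf z}-H_{\mathbf o}$ is orthogonal to $\operatorname{span}(\mathbf X\cup\mathbf O)$, which contains $H_{\mathbf o}$. It follows that
$$\|H_{\mathbf z}\|^2=\|H_{\mathbf o}\|^2+\|H_{\mathbf z}-H_{\mathbf o}\|^2 .$$

*The outcome factor.* Return to the original model. By Lemma C.1, $\mathbf Y\subseteq\mathbf C$ and all parents of $\mathbf C$ lie in $\mathbf C\cup\mathbf X\cup\mathbf O$. Repeatedly substituting the equations of the nodes in $\mathbf C$ gives
$$Y_j=L_j+\eta_j,\qquad L_j\in\operatorname{span}(\mathbf X\cup\mathbf O),\quad \eta_j\in\operatorname{span}\{\epsilon_c:C\in\mathbf C\}. \tag{8}$$
This is the algebraic form of the forbidden projection of Witte et al. (2020). The vector $(\eta_1,\dots,\eta_{k_y})$ is independent of $\mathbf X\cup\mathbf O\cup\mathbf Z$. Hence $R_{\mathbf o}=\eta_j$, and $R_{\mathbf z}-R_{\mathbf o}=L_j-\Pi_{\mathbf z}L_j$ is orthogonal to it. It follows that
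$$\|R_{\mathbf z}\|^2=\|R_{\mathbf o}\|^2+\|R_{\mathbf z}-R_{\mathbf o}\|^2 .$$

Inserting the two factors into (4) proves (5), and hence (ii). ∎

**Proof of (iii).** Since $H_{\mathbf o}\ne0$, equality in (ii) and identity (5) force $L_j=\Pi_{\mathbf z}L_j$ for every $j$. The variables in $\mathbf V$ are linearly independent, so each $L_j$ lies in $\operatorname{span}(\mathbf X\cup(\mathbf O\cap\mathbf Z))$.

Suppose that $N\in\mathbf O\setminus\mathbf Z$. By (8), $\mathbf Y$ is then independent of $N$ given $\mathbf X\cup(\mathbf O\setminus\{N\})$. This set is disjoint from $\mathbf C$, so it does not block the causal path $q$ above. That contradicts faithfulness. ∎

Part (b) of the next lemma condenses the arguments behind Corollary 27 of Perković et al. (2018) and Lemma E.3 of HPM.

**Lemma C.1.** *Let $\mathbf Y\subseteq\operatorname{de}(\mathbf X,\mathcal D)$ and $\mathbf O=\mathbf O(\mathcal D)$.*

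*(a) We have $\mathbf Y\subseteq\mathbf C$, $\ \mathbf O=\operatorname{pa}(\mathbf C,\mathcal D)\setminus(\mathbf C\cup\mathbf X)$ and $\mathbf O\cap\operatorname{de}(\mathbf X,\mathcal D)=\emptyset$. Each node in $\mathbf O$ has a causal path to $\mathbf Y$ whose other nodes lie in $\mathbf C$.*

*(b) If a valid set exists, then $\mathbf X\cap\mathbf F=\emptyset$ and $\mathbf O$ is valid.*

**Proof.** (a) A causal path from $\mathbf X$ becomes proper when started at its last node in $\mathbf X$. So $\mathbf C$ consists of those descendants of $\mathbf X$ that have a causal path to $\mathbf Y$, possibly of length zero, avoiding $\mathbf X$. Any such path lies in $\mathbf C$. In particular, $\mathbf Y\subseteq\mathbf C$, and a parent of $\mathbf C$ that is a descendant of $\mathbf X$ belongs to $\mathbf C\cup\mathbf X$. The claims follow because $\mathbf C\cup\mathbf X\subseteq\operatorname{forb}(\mathcal D)\subseteq\operatorname{de}(\mathbf X,\mathcal D)$.

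(b) Suppose that $\mathbf X\cap\mathbf F\ne\emptyset$. Traverse a shortest causal path from $\mathbf C$ to $\mathbf X$ backwards, and continue to $\mathbf Y$ along a causal path in $\mathbf C$. The result is a proper non-causal path with no colliders and only forbidden nodes. No set can then satisfy both conditions 2 and 3 of Theorem A.1. Hence $\mathbf X\cap\mathbf F=\emptyset$.

The set $\mathbf O$ satisfies condition 2 by definition. For condition 3, let $p$ be a proper non-causal path from $\mathbf X$ to some $Y\in\mathbf Y$. It starts outside $\mathbf F$ and ends in $\mathbf F$. Let $U$ be its last node outside $\mathbf F$, and let $W$ be the next node. Then $U\to W$, since $\mathbf F$ contains its own descendants.

If $p(U,Y)$ is not causal, it has a collider in $\mathbf F$, and this collider has no descendant in $\mathbf O$. If $p(U,Y)$ is causal, then $U$ is not the first node of $p$, so $U\notin\mathbf X$. Also $W\in\mathbf C$ by the description of $\mathbf C$ above, so $U$ is a non-collider in $\mathbf O$. In both cases $\mathbf O$ blocks $p$. ∎

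### C.2 Extension of Theorem 3.3 to maximal PDAGs

**Proof of Theorem 3.3.** Since $\mathbf Z$ is valid, $\mathcal G$ is amenable. By Lemma C.2 below, every $\mathcal D\in[\mathcal G]$ satisfies $\mathbf Y\subseteq\operatorname{de}(\mathbf X,\mathcal D)$ and $\mathbf O(\mathcal D)=\mathbf O$. As $\mathbf Z$ is valid in every such $\mathcal D$, so is $\mathbf O$, by Lemma C.1. This proves (i).

Statements (ii) and (iii) follow from Section C.1, applied to the DAG of the model. Step 3 below shows that the path $q$ used in (iii) can be chosen causal in $\mathcal G$ itself. It therefore does not matter whether faithfulness refers to $\mathcal G$ or to that DAG. ∎

The conclusion of the next lemma is due to HPM (Lemmas E.6 and E.7), and Steps 1 and 3 adapt their shortest path arguments. Step 2 replaces their analysis of the forbidden set. Guo and Perković (2022, Lemma 3) give a related result on undirected components.

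**Lemma C.2.** *Let $\mathcal G$ be amenable, let $\mathbf Y\subseteq\operatorname{possde}(\mathbf X,\mathcal G)$ and let $\mathcal D\in[\mathcal G]$. Then $\mathbf Y\subseteq\operatorname{de}(\mathbf X,\mathcal D)$ and $\mathbf O(\mathcal D)=\mathbf O(\mathcal G)$.*

**Proof.** Write $\mathbf P=\operatorname{posscn}(\mathcal G)$ and $\mathbf K=\operatorname{de}(\mathbf P,\mathcal G)$. Paths and edges are in $\mathcal G$ unless stated otherwise.

*Step 1: each $V\in\mathbf P$ lies on a proper possibly causal path from $\mathbf X$ to $\mathbf Y$ that is causal up to $V$.* Take a shortest proper possibly causal path from $\mathbf X$ to $\mathbf Y$ through $V$. Its part up to $V$ is chordless, since a chord would shorten it. By amenability and (M2), this part is causal.

Starting possibly causal paths at their last node in $\mathbf X$ shows that $\mathbf Y\subseteq\mathbf P$. Hence $\mathbf Y\subseteq\mathbf K\subseteq\operatorname{de}(\mathbf X,\mathcal D)$, which proves the first claim.

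*Step 2: no undirected edge leaves $\mathbf K$.* Suppose that $V-W$ with $V\in\mathbf K$ and $W\notin\mathbf K$. Apply Step 1 to an ancestor of $V$ in $\mathbf P$, and call the resulting path $p$. We obtain a causal path
$$X\to V_1\to\dots\to V_m=V,\qquad V_1,\dots,V_m\in\mathbf K,$$
whose first edge is the first edge of $p$.

No edge points from $\mathbf K$ to $W$. So by (M1), $V_k-W$ implies $V_{k-1}-W$ for $k=m,\dots,2$. Thus $V_1-W$, and in particular $W\ne X$. One more application of (M1) gives $X\to W$ or $X-W$.

Insert $W$ into $p$ between $X$ and $V_1$. All nodes of $p$ after $X$ lie in $\mathbf K$, so none of them equals $W$ or points to $W$. The result is therefore a possibly causal path. If $W\in\mathbf X$, its part starting with $W-V_1$ contradicts amenability. Otherwise the path is proper, which gives the contradiction $W\in\mathbf P\subseteq\mathbf K$.

It follows that no possibly causal path leaves $\mathbf K$. Hence
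$$\operatorname{forb}(\mathcal G)=\mathbf X\cup\mathbf K\subseteq\operatorname{de}(\mathbf X,\mathcal D). \tag{9}$$

*Step 3: $\mathbf O(\mathcal G)=\mathbf O(\mathcal D)$.* Parents and causal nodes in $\mathcal G$ remain so in $\mathcal D$, and $\operatorname{forb}(\mathcal D)\subseteq\operatorname{forb}(\mathcal G)$. Hence $\mathbf O(\mathcal G)\subseteq\mathbf O(\mathcal D)$.

Conversely, let $N\in\mathbf O(\mathcal D)$. By Lemma C.1(a) and (9), $N\notin\operatorname{forb}(\mathcal G)$. In $\mathcal D$, take a shortest causal path $q=(N,C,\dots)$ from $N$ to $\mathbf Y$ whose other nodes lie in $\operatorname{cn}(\mathcal D)$. It is chordless, because $\mathcal D$ is acyclic, and it is possibly causal in $\mathcal G$.

Since $C\in\operatorname{cn}(\mathcal D)\subseteq\mathbf P\subseteq\mathbf K$ and $N\notin\mathbf K$, Step 2 shows that $N\to C$ is in $\mathcal G$. By (M2), $q$ is causal in $\mathcal G$. Step 1 provides a proper causal path from $\mathbf X$ to $C$, and continuing it along $q$ shows that $C\in\operatorname{cn}(\mathcal G)$. Therefore $N\in\mathbf O(\mathcal G)$. ∎
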